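\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Am}{\mathcal{A}_{\min}}
\DeclareMathOperator{\FER}{FER}
\DeclareMathOperator{\BER}{BER}
\DeclareMathOperator{\wt}{wt}

\begin{document}

\title{Systematic encoding can lower or raise the BER of polar codes by a polynomial factor under the SC decoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider binary polar codes under the successive cancellation (SC) decoder and study the systematic gain, the ratio of the bit error rate (BER) of nonsystematic encoding to that of systematic encoding. For every polar code of rate less than one, we give an explicit formula for the limit of this gain on the AWGN channel at high SNR. For some codes the limit is smaller than one. We then fix a symmetric channel whose log-likelihood ratio has a finite exponential moment and let the length $n$ grow. At every rate strictly between zero and capacity, freezing $o(n)$ additional bits of the usual polar code gives the gain $n^{1/2+o(1)}$, the largest that the minimum distance allows. Freezing a different set of $o(n)$ bits gives $n^{-0.2075\ldots+o(1)}$. Both exponents also occur for unmodified polar codes designed for a sufficiently noisy erasure channel, the first one for almost every design threshold. The main step is to prove that, in all these regimes, the error pattern of the SC decoder is a minimum-weight codeword with conditional probability tending to one.
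\end{abstract}

\section{Introduction}

Polar codes achieve the capacity of binary-input memoryless symmetric (BMS) channels under the successive cancellation (SC) decoder \cite{Arikan09}. The frame error rate (FER) of this decoder can be analyzed because the analysis may stop at the first wrong decision. The bit error rate (BER) is harder. It depends on everything the decoder does afterwards, when its likelihoods are conditioned on a false past.

In \cite{Arikan11}, Ar{\i}kan found by simulation that the BER drops considerably if the data are placed in the codeword instead of the message vector. This is surprising, since the decoder obtains each codeword bit as a sum of decoded message bits. Li, Ye and Hu \cite{LYH22} proved that all codeword symbols have the same error rate, which in the binary case follows from a symmetry found by Geiselhart et al.\ \cite{Geiselhart21}. They left the explanation of Ar{\i}kan's observation as an open problem.

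There are approximate treatments. Li, Zhang and Hu \cite{LZH15} introduced the term \emph{systematic gain} and estimated the gain from a statistical model of error propagation. Wu, Niu and Dai \cite{WND22} derived union-type BER expressions from the weight enumerators of the cosets that the decoder compares. Their derivation uses a max-log approximation and takes the competing word of the coset as the decoder output. For maximum likelihood decoding, where minimum-weight errors clearly dominate at high SNR, the benefit of systematic encoding was studied in \cite{FLR98}.

In this paper, we determine what the SC decoder does after its first error, under a condition that makes the minimum-weight rows the dominant source of errors. It completes that error to a minimum-weight codeword, chosen uniformly from an explicit family. This yields the exact high-SNR gain of every polar code of rate less than one on the AWGN channel. For a fixed channel that satisfies a moment condition, it also yields the growth exponent of the gain for two families of codes. The first consists of slightly expurgated polar codes at all rates up to capacity. The second consists of unmodified polar codes with a sufficiently pessimistic design. At a fixed rate the gain can be as large as $n^{1/2+o(1)}$, but it can also tend to zero. In particular, Ar{\i}kan's observation is not an inequality that holds for all polar codes.

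Section~\ref{sect:2} gives the background and states the results, and Section~\ref{sect:3} proves them. Section~\ref{sect:4} relates them to the experiments in \cite{Arikan11,LYH22} and says what remains open. A counting lemma is proved in the Appendix.

\section{Background and the main results}\label{sect:2}

Let $n=2^m$. We identify an index $0\le i<n$ with its binary expansion $i_1i_2\dots i_m$, most significant digit first. For a binary word $i$ of any length, $|i|$ is its number of ones and $d_i=2^{|i|}$. We write $|j\setminus i|$ for the number of positions $t$ with $j_t=1$ and $i_t=0$. The function $Q$ is the standard Gaussian tail, $H$ is the binary entropy, and $a\sim b$ means $a/b\to1$.

Let $\mathbf G_n=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes m}$. Its $i$th row $g_i$ has weight $d_i$. The code with information set $\cA$ consists of the vectors $x=u\mathbf G_n$ with $u_j=0$ for $j\notin\cA$. We write $u(x)=x\mathbf G_n$ for the message vector of $x$, and we put
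$$
k=|\cA|,\qquad w=\min_{j\in\cA}|j|,\qquad d=2^w,\qquad \Am=\{i\in\cA:|i|=w\}.
$$
The minimum distance of the code is $d$.

A \emph{move} either changes a $0$ of a word to $1$, or exchanges a $0$ with a $1$ to its right. The set $\cA$ is \emph{decreasing} if it is closed under moves. For a BMS channel $V$, the synthetic channel $V_i$ is obtained by reading $i$ from left to right and applying the minus transform for each $0$ and the plus transform for each $1$. A move upgrades $V_i$ \cite{Bardet16,Schurch16}. Hence the information set
$$
\cA(V,\Lambda)=\{j\in\{0,1\}^m: Z(V_j)\le e^{-\Lambda}\}
$$
of the polar code designed for $V$ with threshold $e^{-\Lambda}$ is decreasing. Here $Z$ is the Bhattacharyya parameter. Uniformly in $\Lambda\ge1$, the rate of this code is
\begin{equation}\label{eq:rate}
\frac{|\cA(V,\Lambda)|}{n}=I(V)\,Q\Big(\frac{2\log_2\Lambda-m}{\sqrt m}\Big)+o(1).
\end{equation}
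This is proved in \cite{HMTU13} for a fixed argument of $Q$, and uniformity follows from monotonicity and polarization. Thus $\Lambda=n^{\beta+o(1)}$ achieves $I(V)$ when $0<\beta<1/2$, and every rate in $(0,I(V))$ is obtained with $\beta=1/2$.

The code is used on a BMS channel $W$. Let $L$ be the log-likelihood ratio (LLR) of $W$ when the input is $0$, and let $\lambda=-\ln Z(W)$. We assume that
\begin{equation}\label{eq:W}
I(W)>0\quad\text{and}\quad \bE e^{\varepsilon_0L}<\infty\ \text{ for some }\varepsilon_0>0 .
\end{equation}
This covers the binary-input AWGN channel, where $\lambda=E_s/N_0$ and $L$ is Gaussian with mean $4\lambda$ and variance $8\lambda$. It also covers the BSC with crossover probability in $(0,1/2)$. It excludes the BEC.

The SC decoder breaks ties with fair coins. Its outputs are $\hat u$ and $\hat x=\hat u\mathbf G_n$. The law of the error pattern does not depend on the transmitted word or on the frozen values \cite[Section~III-A]{LYH22}, so we assume that the all-zero codeword is sent. Then $\FER=\bP(\hat x\ne0)$, and we define
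$$
\BER_{\rm non}=\frac1k\sum_{j\in\cA}\bP(\hat u_j\ne0),\qquad
\BER_{\rm sys}=\frac1k\sum_{j\in\cA}\bP(\hat x_j\neq0),\qquad
\Gamma=\frac{\BER_{\rm non}}{\BER_{\rm sys}} .
$$
For decreasing $\cA$, all $n$ codeword bits have the same error probability \cite[Theorem~1]{LYH22}. Therefore $\BER_{\rm sys}=\bE\wt(\hat x)/n$. Since $\hat u_j$ is a sum of $n/d_j$ codeword bits, we obtain two bounds that hold for every BMS channel:
\begin{equation}\label{eq:univ}
\BER_{\rm sys}\ge\frac dn\FER,\qquad \Gamma\le\frac1k\sum_{j\in\cA}\frac n{d_j}.
\end{equation}
For $0<\beta\le1/2$, let
$$
\gamma(\beta)=\max_{\beta\le\alpha\le1}\big(H(\alpha)-\alpha\big)=
\begin{cases}\log_2(3/2),&\beta\le1/3,\\ H(\beta)-\beta,&\beta\ge1/3.\end{cases}
$$
Suppose that $d=n^{\beta+o(1)}$, and that either $\beta=1/2$ or the rate is bounded away from zero. Then \eqref{eq:univ} gives
\begin{equation}\label{eq:upper}
\Gamma\le n^{\gamma(\beta)+o(1)} .
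\end{equation}
We say that \emph{the errors have minimum weight} if
\begin{equation}\label{eq:MW}
\bP\big(\wt(\hat x)=d\mid\hat x\ne0\big)=1-o(1/n).
\end{equation}
In that case $\BER_{\rm sys}\sim\frac dn\FER$, so the first bound in \eqref{eq:univ} is asymptotically an equality.

Our formulas involve two numbers attached to a word $i$. The first is
$$
M_i=2^{X(i)},\qquad\text{where } X(i)=\sum_{t:\,i_t=0}2^{\sum_{s>t}i_s}.
$$
The second is
\begin{equation}\label{eq:N}
N_i=\sum_j 2^{-h_m}\prod_{s:\,i_s=1,\ j_s=0}\big(1-2^{-h_{s-1}}\big),\qquad\text{where } h_s=\sum_{t\le s}(j_t-i_t),
\end{equation}
and the sum is over the words $j\in\{0,1\}^m$ for which every $h_s$ is nonnegative. We can now state the results.

\begin{theorem}\label{thm:1}
Fix a decreasing set $\cA$ with $1\le k<n$, and let $W$ be the AWGN channel with $\lambda\to\infty$. Then the errors have minimum weight, and
$$
\FER\sim Q\big(\sqrt{2\lambda d}\big)\sum_{i\in\Am}M_i,\qquad
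\Gamma\to\frac n{kd}\cdot\frac{\sum_{i\in\Am}M_iN_i}{\sum_{i\in\Am}M_i}.
$$
\end{theorem}

For example, a $(256,128)$ code with $\Am=\{11010000,11100000\}$ has limiting gain $297/128\approx2.32$. On the other hand, \eqref{eq:N} gives
\begin{equation}\label{eq:last}
N_i=(3/2)^{m-w}\quad\text{and}\quad \frac{nN_i}{kd}=\frac{3^{m-w}}k\qquad\text{for } i=1^w0^{m-w}.
\end{equation}
Take $m=7$ and $\cA=\{j:|j|\ge5\}\cup\{1111000\}$. This set indexes the $30$ best synthetic channels of the AWGN channel at every sufficiently high SNR. Its limiting gain is $9/10$, so systematic encoding makes this polar code worse.

In the next two theorems the channel is fixed and $n\to\infty$.

\begin{theorem}\label{thm:2}
Let $W$ satisfy \eqref{eq:W}, let $0<\beta\le1/2$, and let $\Lambda_m=n^{\beta+o(1)}$. For large $m$ there are decreasing sets $\cA'$ and $\cA''$, each obtained by deleting $o(n)$ indices from $\cA(W,\Lambda_m)$, with the following properties. Both have $d=2^w=\Theta(\Lambda_m)$, for both the errors have minimum weight, and
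$$
\Gamma(\cA')=n^{\gamma(\beta)+o(1)},\qquad \Gamma(\cA'')\sim 3^{m-w}/|\cA''| .
$$
In particular, at every limiting rate $R\in(0,I(W))$, the gains $n^{1/2+o(1)}$ and $n^{-\frac12\log_2(4/3)+o(1)}$ both occur.
\end{theorem}

\begin{theorem}\label{thm:3}
For every $W$ satisfying \eqref{eq:W} there is $\lambda^*>0$ such that the following holds. Let $V$ be the BEC with erasure probability $e^{-\lambda_0}$, where $0<\lambda_0\le\lambda^*$. Let $0<\beta\le1/2$ and $\Lambda_m=n^{\beta+o(1)}$, and use the codes below on $W$.

(a) For $\cA(V,\Lambda_m)$, the errors have minimum weight.

(b) For almost every $\theta\in[1,2]$, the codes $\cA(V,\theta\Lambda_m)$ have $\Gamma=n^{\gamma(\beta)+o(1)}$.

(c) For every $R\in(0,I(V))$, there is a sequence $\Lambda'_m$ for which the codes $\cA(V,\Lambda'_m)$ have limiting rate $R$ and $\Gamma=n^{-\frac12\log_2(4/3)+o(1)}$.

For the AWGN channel one may take $\lambda^*=\lambda/5184$.
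\end{theorem}

By \eqref{eq:rate}, the factor $\theta$ does not affect the limiting rate. On the AWGN channel, Theorem~\ref{thm:3} applies to any given design erasure probability once the SNR exceeds a constant that does not depend on $n$. We have not tried to optimize this constant.

\section{Proof of the main results}\label{sect:3}

We treat two limits together. In \emph{regime I}, the set $\cA$ is fixed, $W$ is the AWGN channel, and $\lambda\to\infty$. In \emph{regime II}, the channel $W$ is fixed, $m\to\infty$, and $d=n^{\beta+o(1)}$. In regime II we always assume that $m$ is large, and we put $T=\lceil2\log_2m\rceil$.

\subsection{Recursive structure and symmetries of the SC decoder}

We index codeword coordinates by $z\in\{0,1\}^m$. Let $\ell=(\ell_z)$ be the vector of channel LLRs, let $\ell^0,\ell^1$ be its halves $z_1=0$ and $z_1=1$, and let
$$
a\boxplus b=\ln\frac{1+e^{-a-b}}{e^{-a}+e^{-b}} .
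$$
The decoder first decodes $\ell^0\boxplus\ell^1$ with the information set $\cA^-=\{j:0j\in\cA\}$ and obtains a codeword $\hat x^-$. It then decodes $(-1)^{\hat x^-}\ell^0+\ell^1$ with $\cA^+=\{j:1j\in\cA\}$ and obtains $\hat x^+$. All operations are coordinatewise. The output is $\hat x(\ell)=(\hat x^-+\hat x^+,\hat x^+)$.

Let $L_i=L_i(\ell)$ be the LLR of $u_i$ when all earlier decisions are zero. It is computed by merging, for $t=1,\dots,m$ in turn, the pairs of entries that differ only in $z_t$. The merge uses $\boxplus$ if $i_t=0$ and $+$ if $i_t=1$. For a binary vector $x$, put $L_j^x=L_j((-1)^x\ell)$.

The next lemma is known. Part (a) is the symmetry of \cite[Section~VI]{Arikan09}, and part (b) is due to \cite{Geiselhart21}. We include the short proof.

\begin{lemma}\label{lm:sym}
Let $\cA$ be decreasing, let $x$ be a codeword, and fix $\ell$.

(a) The output $\hat x((-1)^x\ell)$ has the same law as $\hat x(\ell)+x$. If $j$ is the first index at which $\hat u$ and $u(x)$ differ, then $L_j^x\le0$.

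(b) Let $\pi$ be the permutation that replaces $z_t$ by $z_t+\phi(z_{t+1},\dots,z_m)$, where $\phi$ is affine over $\mathbb F_2$. Then $\hat x(\ell\circ\pi)$ has the same law as $\hat x(\ell)\circ\pi$.
\end{lemma}

\begin{proof}
Replacing $\ell$ by $(-1)^x\ell$ and adding $u(x)$ to the earlier decisions multiplies the LLR of $u_j$ by $(-1)^{u_j(x)}$. This proves (a).

We prove (b) by induction on $m$. If $t>1$, apply the induction hypothesis to the decreasing sets $\cA^-$ and $\cA^+$. If $t=1$, then $\pi$ exchanges $\ell^0$ and $\ell^1$ where $\phi=1$. The input of the first call is unchanged, and the input of the second call is multiplied by $(-1)^{\phi\hat x^-}$.

The product $\phi\hat x^-$ is a codeword for $\cA^+$. Indeed, $g_j=\prod_{s:j_s=0}(1+z_s)$, so multiplying $g_j$ by $1$ or by $1+z_s$ gives a row $g_{j'}$ such that $1j'$ is one move away from $0j$. By (a), the second output becomes $\hat x^++\phi\hat x^-$ in law. This exchanges the two halves of $\hat x$ where $\phi=1$.
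\end{proof}

We also record some elementary facts. Let $f_i(\eta)$ be the erasure probability of the $i$th synthetic channel of the BEC with erasure probability $\eta$. Thus $f_0(\eta)=2\eta-\eta^2$ and $f_1(\eta)=\eta^2$. For a BMS channel $V$ and a word $i$ of length at most $m$,
\begin{equation}\label{eq:Z}
Z(V)^{d_i}\le Z(V_i)\le f_i(Z(V)),\qquad (1-4^m\eta)M_i\eta^{d_i}\le f_i(\eta)\le M_i\eta^{d_i}.
\end{equation}
The first pair of bounds follows from \cite{Arikan09}. For the second pair, a digit $0$ multiplies the current value $y\le2^m\eta$ by $2(1-y/2)$. These factors appear in $f_i(\eta)$ with total exponent $X(i)\le2^m$.

Let $\varphi(y)$ equal $1$, $1/2$, $0$ for $y<0$, $y=0$, $y>0$, respectively. The error probability of $W_i$ is $p_i=\bE\varphi(L_i)$. If $Y$ is the LLR of a BMS channel $V$ and is finite, then the law of $-Y$ has density $e^{-y}$ with respect to the law of $Y$. Hence the \emph{tilted} law, which has density $e^{-y/2}/Z(V)$, is symmetric about zero. We write $\tilde\bP$ and $\tilde\bE$ for this law and its products. Let $S$ be the sum of independent copies $Y_1,\dots,Y_D$ of $Y$, and let the event $\cE$ depend only on their absolute values. Then
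\begin{equation}\label{eq:tilt}
\bE[\varphi(S)\mathbf 1_{\cE}]=\tfrac12Z(V)^D\,\tilde\bE\big[e^{-|S|/2}\mathbf 1_{\cE}\big].
\end{equation}

\subsection{Minimum-weight words}

Let $\cM_i$ be the family of sets
$$
E=\big\{z:\ z_t=\phi_t\big((z_s)_{s>t,\ i_s=1}\big)\text{ for every $t$ with } i_t=0\big\},
$$
where the $\phi_t$ are arbitrary Boolean functions. There are $M_i$ such sets, each of size $d_i$. Let $\cO_i\subseteq\cM_i$ be the subfamily in which every $\phi_t$ is affine. We identify sets with their indicator vectors. Finally, let
$$
\cK_i=\{j>i:\ |j|\ge|i|,\ |j\setminus i|=1\}.
$$
The family $\cO_i$ is the orbit of $g_i$ studied in \cite{Bardet16}, and $\cK_i$ is the set of core rows of \cite{RDV23}. Part (c) below is contained in those papers.

\begin{lemma}\label{lm:words}
(a) If $E\in\cM_i$ and $E'\in\cM_j$, then $|E\cap E'|\le2^{-|j\setminus i|}d_j$.

(b) For every real vector $\ell$ and every $0<s\le1$, we have $e^{-sL_i(\ell)}\le\sum_{E\in\cM_i}\exp(-s\sum_{z\in E}\ell_z)$.

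(c) Let $\cA$ be decreasing and $i\in\cA$. Every $x\in\cO_i$ is a codeword whose first nonzero message bit is $u_i(x)$. The map $x\mapsto(u_j(x))_{j\in\cK_i}$ is a bijection from $\cO_i$ onto $\{0,1\}^{\cK_i}$.

(d) If $x$ is uniform on $\cO_i$, then $\bP(u_j(x)=1)$ is the $j$th term of \eqref{eq:N}, and it is zero if that term is absent. In particular, $\bE\wt(u(x))=N_i$.
\end{lemma}

\begin{proof}
(a) In a point of $E\cap E'$, every coordinate $z_t$ with $i_t=0$ or $j_t=0$ is a function of later coordinates. The point is therefore determined by the $|j|-|j\setminus i|$ coordinates with $i_t=j_t=1$.

(b) For $s=1$, use induction on the length of $i$. The last merge combines values computed separately on $z_m=0$ and $z_m=1$. A member of $\cM_{i'0}$ is a member of $\cM_{i'}$ placed in one of these two parts. A member of $\cM_{i'1}$ consists of one member of $\cM_{i'}$ in each part. The claim follows from $e^{-(a\boxplus b)}\le e^{-a}+e^{-b}$ and $e^{-(a+b)}=e^{-a}e^{-b}$. For $s<1$, use the subadditivity of $y\mapsto y^s$.

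(c) Put $y_t=1+z_t$, so that $g_j=\prod_{t:j_t=0}y_t$. The members of $\cO_i$ are
\begin{equation}\label{eq:prod}
x=\prod_{t:\,i_t=0}\Big(y_t+a_t+\sum_{s>t,\ i_s=1}a_{ts}y_s\Big)
\end{equation}
with arbitrary binary coefficients. Expand the product, using $y_s^2=y_s$. A term in which $q$ of the variables $y_t$ have been replaced is a multiple of a row $g_j$ with $|j\setminus i|=q$, and $j$ is obtained from $i$ by moves. So $j\in\cA$, and $j>i$ unless $q=0$. The terms with $q=1$ give each $j\in\cK_i$ exactly once, and their coefficients are the $a_t$ and the $a_{ts}$.

(d) The support of \eqref{eq:prod} is the solution set of $m-|i|$ linear equations with a uniformly random right-hand side. The bit $u_j(x)$ is the parity of the number of solutions with $z_t=1$ whenever $j_t=1$. It equals $1$ exactly when there is a unique such solution. This requires that the columns indexed by the zeros of $j$ be linearly independent. If they are, a solution exists with probability $2^{|i|-|j|}=2^{-h_m}$.

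Reveal these columns from left to right, and suppose that those before position $s$ are independent. If $i_s=0$, column $s$ is a new unit vector. If $i_s=1$, column $s$ is uniform in the span of the unit vectors that belong to the zeros of $i$ before $s$. The columns already revealed span a subspace of codimension $h_{s-1}$ in that space. So independence is preserved with probability $1-2^{-h_{s-1}}$. This probability is zero at the first step that makes $h_s$ negative.
\end{proof}

\subsection{What the decoder does after its first error}

Let $\psi(s)=\bE e^{-sL}$. Then $\psi(s)=\psi(1-s)$ and $\psi(1/2)=e^{-\lambda}$. By \eqref{eq:W}, $\psi$ is finite on $[-\varepsilon_0,1+\varepsilon_0]$. The following estimate is the key to the proof. It shows that a decoder which has started to follow a wrong word $x\in\cO_i$ is unlikely to leave it.

\begin{lemma}\label{lm:key}
There are constants $0<c\le\lambda$ and $C\ge2\lambda$, depending only on $W$, such that $\psi(1/4)\le e^{-\lambda/2-c}$ and the following hold.

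(a) Suppose that $x=0$ and $|j\setminus i|\ge1$, or that $x\in\cO_i$ and $|j\setminus i|\ge2$. Then
$$
\bP(L_i\le0,\ L_j^x\le0)\le M_iM_j\,e^{-\lambda d_i-cd_j}.
$$

(b) If $x\in\cO_i$ and $Z(W_j)\le e^{-Cd_i}$, then $\bP(L_j^x\le0)\le e^{-2\lambda d_i}$.

For the AWGN channel one may take $c=\lambda/16$ and $C=12\lambda$.
\end{lemma}

\begin{proof}
We have $\bE L>0$ and $\psi'(1/2)=0$. Hence there is a constant $B$ such that, for small $|s|$,
$$
\ln\psi(s)\le-s\,\bE L+Bs^2,\qquad \ln\psi(1/2+s)\le-\lambda+Bs^2 .
$$
Let $s>0$ be small. By Lemma~\ref{lm:words}(b), the probability in (a) is at most
\begin{align*}
\bE\, e^{-L_i/2-sL_j^x}
&\le\sum_{E\in\cM_i}\sum_{E'\in\cM_j}\prod_z\psi\Big(\tfrac12\mathbf 1_E(z)+s(-1)^{x_z}\mathbf 1_{E'}(z)\Big)\\
&\le\sum_{E,E'}\exp\Big(-\lambda d_i+Bs^2d_j-s\,\bE L\sum_{z\in E'\setminus E}(-1)^{x_z}\Big).
\end{align*}
In both cases of (a), Lemma~\ref{lm:words}(a) gives
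$$
\sum_{z\in E'\setminus E}(-1)^{x_z}\ge d_j-|E'\cap E|-2|E'\cap x|\ge d_j/4 .
$$
So (a) holds whenever $c\le s\,\bE L/4-Bs^2$, and this number is positive for small $s$. Since $L$ is not constant, $\psi(1/4)^2<\psi(1/2)$. The other requirements on $c$ are therefore met by decreasing it.

For (b), the law of $(-1)^x\ell$ has density $\exp(-\sum_{z\in x}\ell_z)$ with respect to the law of $\ell$. H\"older's inequality and $\bP(L_j\le0)\le Z(W_j)$ give
$$
\bP(L_j^x\le0)\le\big(Z(W_j)^{\varepsilon_0}\,\psi(1+\varepsilon_0)^{d_i}\big)^{1/(1+\varepsilon_0)} .
$$
This proves (b) for large $C$. For the AWGN channel, $\ln\psi(s)=-4\lambda s(1-s)$, and we take $B=4\lambda$, $s=1/8$ and $\varepsilon_0=1$.
\end{proof}

Fix these constants. We call a decreasing set $\cA$ \emph{tame} if every $j\in\cA$ satisfies
\begin{equation}\label{eq:tame}
\ln M_j\le cd_j/3\qquad\text{or}\qquad Z(W_j)\le e^{-Cd}.
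\end{equation}
By \eqref{eq:Z}, an index in $\Am$ cannot satisfy the second alternative, so it satisfies the first.

\begin{lemma}\label{lm:main}
Let $\cA$ be tame. In both regimes the errors have minimum weight, and
$$
\FER\sim\sum_{i\in\Am}p_i,\qquad \Gamma\sim\frac n{kd}\cdot\frac{\sum_{i\in\Am}p_iN_i}{\sum_{i\in\Am}p_i}.
$$
\end{lemma}

\begin{proof}
Let $\cB$ be the union of the following events:
\begin{enumerate}
\item $L_j\le0$, for $j\in\cA\setminus\Am$;
\item $L_i\le0$ and $L_j\le0$, for distinct $i,j\in\Am$;
\item $L_i\le0$ and $L_j^x\le0$, for $i\in\Am$, $x\in\cO_i$, and $j\in\cA$ with $|j\setminus i|\ge2$.
\end{enumerate}
Each event has probability at most $e^{-\lambda d-cd/3}$. For the first kind, this follows from \eqref{eq:Z}, \eqref{eq:tame} and $d_j\ge2d$. For the other two kinds, it follows from Lemma~\ref{lm:key}(a) if $j$ satisfies the first alternative in \eqref{eq:tame}, and from Lemma~\ref{lm:key}(b) otherwise. Since $|\cO_i|\le n^m$, we obtain
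$$
\bP(\cB)\le3n^{m+2}e^{-\lambda d-cd/3}.
$$
For $i\in\Am$, revealing all other message bits turns $W_i$ into $d$ independent uses of $W$. By \eqref{eq:tilt} and Jensen's inequality,
$$
p_i\ge\tfrac12\exp\Big(-\lambda d-\tfrac12\sqrt{d\,\tilde\bE L^2}\Big).
$$
In regime I we have $\tilde\bE L^2=8\lambda$, and in regime II this moment is a finite constant. In both regimes, therefore,
\begin{equation}\label{eq:small}
n\,\bP(\cB)=o\Big(\min_{i\in\Am}p_i\Big).
\end{equation}

For $i\in\cA$, let $\cF_i$ be the event that the decision based on $L_i$ and the decoder's $i$th coin is wrong. It has probability $p_i$ and implies $L_i\le0$. The first error of the decoder is at the least $i\in\cA$ for which $\cF_i$ occurs. Outside $\cB$, at most one $\cF_i$ occurs, and its index is in $\Am$.

Suppose that $\cF_i$ occurs and $\cB$ does not. By Lemma~\ref{lm:words}(c), there is $x\in\cO_i$ such that $u(x)$ agrees with $\hat u$ on $\cK_i$ and at all indices up to $i$. We claim that $\hat u=u(x)$. Otherwise, let $j$ be the first index at which they differ. Then $j>i$ and $j\notin\cK_i$. Moreover $j\in\cA$, because both vectors vanish at the frozen indices, and hence $|j|\ge|i|$. These facts force $|j\setminus i|\ge2$. Lemma~\ref{lm:sym}(a) gives $L_j^x\le0$, so an event of the third kind occurs. This is a contradiction.

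Thus, outside $\cB$, either $\hat x=0$ or $\hat x\in\cO_i$ for some $i\in\Am$. Conversely, $\hat x\in\cO_i$ implies $\cF_i$. Hence
$$
p_i-\bP(\cB)\le\bP(\hat x\in\cO_i)\le p_i .
$$
Every member of $\cO_i$ is the image of $g_i$ under a product of the permutations in Lemma~\ref{lm:sym}(b). The entries of $\ell$ are i.i.d., so $\hat x$ is uniform on $\cO_i$ given that it lies in $\cO_i$. Now \eqref{eq:small} and Lemma~\ref{lm:words}(d) give \eqref{eq:MW} and
$$
\FER\sim\sum_{i\in\Am}p_i,\qquad \bE\wt(\hat x)\sim d\sum_{i\in\Am}p_i,\qquad \bE\wt(\hat u)\sim\sum_{i\in\Am}p_iN_i .
$$
The formula for $\Gamma$ follows.
\end{proof}

\subsection{The position of the first error}

Coset weight distributions are commonly used to bound or approximate $p_i$; see \cite{PDP19,NLW19}. We need an estimate with relative error $o(1)$.

\begin{lemma}\label{lm:pi}
Let $\sigma\tau$ be a word of length $m$ with $|\tau|\ge1$ and $\ln M_\sigma\le cd_\sigma/3$. Assume that $\sigma$ is empty in regime I and that $|\sigma|=T$ in regime II. Then, uniformly over such words,
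$$
p_{\sigma\tau}\sim M_\tau\,p_{\sigma1^{|\tau|}} .
$$
\end{lemma}

\begin{proof}
Let $Y$ be the LLR of $W_\sigma$, let $D=d_\tau$, and let $S=Y_1+\dots+Y_D$ be a sum of independent copies of $Y$. Then $p_{\sigma1^{|\tau|}}=\bE\varphi(S)$.

For the upper bound, decode $W_{\sigma\tau}$ by the suboptimal rule that replaces $a\boxplus b$ with $\operatorname{sgn}(ab)\min(|a|,|b|)$ in the steps of $\tau$. This quantity is at least $\min(a,b)$. By the induction in Lemma~\ref{lm:words}(b), the resulting statistic is at least the minimum of $M_\tau$ sums, each distributed as $S$. Since $\varphi$ is nonincreasing, $p_{\sigma\tau}\le M_\tau\bE\varphi(S)$.

For the lower bound, put $K=2\lambda d_\sigma$, $\delta=e^{-2cd_\sigma/3}$ and $\eta=\bP(|Y|\le K)$. Lemma~\ref{lm:words}(b) gives
$$
\bE e^{-Y/4}\le M_\sigma\psi(1/4)^{d_\sigma}\le\delta e^{-K/4}.
$$
Since $Z(W_\sigma)\ge e^{-K/2}$, it follows that
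\begin{equation}\label{eq:tails}
\eta\le\delta,\qquad \tilde\bP(|Y|>K)\le\frac{2e^{-K/4}\,\bE e^{-Y/4}}{Z(W_\sigma)}\le2\delta .
\end{equation}
Write $[U,\eta]$ for the channel that acts as $U$ with probability $\eta$ and is otherwise noiseless, with the choice known to the receiver. If we reveal the input whenever $|Y|>K$, we upgrade $W_\sigma$ to $[U,\eta]$, where $U$ is $W_\sigma$ conditioned on $|Y|\le K$. For any $U$ and $\eta$, the plus transform of $[U,\eta]$ is equivalent to $[U^+,f_1(\eta)]$, and its minus transform is degraded with respect to $[U,f_0(\eta)]$. Let $\cE$ be the event that $|Y_t|\le K$ for all $t\le D$. Iterating along $\tau$ and using \eqref{eq:Z}, we obtain
$$
p_{\sigma\tau}\ge f_\tau(\eta)\,\bE[\varphi(S)\mid\cE]\ge(1-4^m\delta)M_\tau\,\bE[\varphi(S)\mathbf 1_\cE].
$$

It remains to remove $\cE$. Under the tilted law conditioned on $\cE$, the sum $S$ is the difference of two i.i.d.\ variables in $[-DK/2,DK/2]$, because $D$ is even. Partition this range into at most $DK+1$ intervals of length at most one. The two variables fall in the same interval with probability at least $1/(DK+1)$. By \eqref{eq:tilt} and \eqref{eq:tails},
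$$
\frac{\bE[\varphi(S)\mathbf 1_{\cE^c}]}{\bE[\varphi(S)\mathbf 1_\cE]}\le\frac{2D\delta\,e^{1/2}(DK+1)}{1-2D\delta}.
$$
In regime I we have $\delta=e^{-\lambda/24}$ and $K=2\lambda$. In regime II we have $\delta\le e^{-2cm^2/3}$ and $K\le4\lambda m^2$. In both regimes, this ratio and $4^m\delta$ tend to zero.
\end{proof}

The next lemma shows that $N_i$ is large unless the ones of $i$ come early.

\begin{lemma}\label{lm:N}
Let $0<\beta\le1/2$ and $0\le\Delta=o(m)$. Suppose that, for every $t$, the first $t$ digits of $i$ contain at most $\beta t+\Delta$ ones. Then $N_i\ge d_i\,n^{\gamma(\beta)-o(1)}$, uniformly in $i$.
\end{lemma}

\begin{proof}
Let $\alpha=\max(\beta,1/3)$ and $a=\lceil2(\Delta+\log_2m+1)\rceil$. Consider the words $j=1^aj'$ in which $j'$ has weight $\lceil\alpha(m-a)\rceil$ and every prefix of $j'$ has density of ones at least $\alpha$. Every word of this length and weight has a cyclic shift with the prefix property. So there are at least $2^{H(\alpha)m-o(m)}$ such words $j$. For $s\ge a$,
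$$
h_s\ge a+\alpha(s-a)-\beta s-\Delta\ge\log_2m+1 .
$$
The product in \eqref{eq:N} has factors only for $s>a$, so it is at least $(1-\frac1{2m})^m\ge1/2$. Finally, $2^{-h_m}=d_i2^{-\alpha m-o(m)}$, and $H(\alpha)-\alpha=\gamma(\beta)$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:1} and~\ref{thm:2}}

In regime I we have $c=\lambda/16\to\infty$, so a fixed decreasing set is eventually tame. Since $k<n$, we have $w\ge1$. Lemma~\ref{lm:pi} gives $p_i\sim M_iQ(\sqrt{2\lambda d})$ for $i\in\Am$. Theorem~\ref{thm:1} now follows from Lemma~\ref{lm:main}.

For Theorem~\ref{thm:2}, let $d=2^w$ be the least power of two with $\lambda d\ge2\Lambda_m$, and put $v=w-T$. Define
\begin{align*}
\cA'&=\cA(W,Cd)\cup\{j:\ j\text{ begins with }1^T\text{ and }|j|\ge w\},\\
\cA''&=\cA(W,Cd)\cup\{j:\ j\text{ begins with }1^w\}.
\end{align*}
Both sets are decreasing. A word $j$ that begins with $1^T$ has $X(j)\le m2^{-T}d_j\le d_j/m$. It therefore satisfies the first alternative in \eqref{eq:tame}. If also $|j|\ge w$, then $Z(W_j)\le e^{-2\lambda d/3}\le e^{-\Lambda_m}$ by \eqref{eq:Z}. Thus both sets lie between $\cA(W,Cd)$ and $\cA(W,\Lambda_m)$, whose sizes differ by $o(n)$ according to \eqref{eq:rate}.

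Every word in $\cA(W,Cd)$ has weight greater than $w$. So both codes have minimum distance $d$, both sets are tame, and Lemma~\ref{lm:main} applies. The only word of weight $w$ in $\cA''$ is $1^w0^{m-w}$, and \eqref{eq:last} gives $\Gamma(\cA'')$.

The words of weight $w$ in $\cA'$ are the words $1^T\tau$ with $|\tau|=v$. Among them, $X(\tau)$ is largest for $\tau=0^{m-w}1^v$, and every other value is smaller by at least $2^{v-1}$. By Lemma~\ref{lm:pi}, the word $1^T0^{m-w}1^v$ carries a fraction $1-o(1)$ of $\sum_{i\in\Am}p_i$. It satisfies the hypothesis of Lemma~\ref{lm:N}. Hence $\Gamma(\cA')\ge n^{\gamma(\beta)-o(1)}$, and \eqref{eq:upper} is the matching upper bound. The last sentence of the theorem is the case $\beta=1/2$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:3}}

Put $\varepsilon=\lambda/(9C)\le1/18$ and $\lambda^*=\varepsilon c/3$. For the AWGN channel this gives $\lambda^*=\lambda/5184$. Let $F_j(y)=-\ln f_j(e^{-y})$, so that $\cA(V,\Lambda)=\{j:F_j(\lambda_0)\ge\Lambda\}$.

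\begin{lemma}\label{lm:tame}
If $\lambda_0\le\lambda^*$ and $\Lambda=n^{\beta+o(1)}$, then $\cA(V,\Lambda)$ is tame and $\Lambda\le\lambda_0d\le3\Lambda$.
\end{lemma}

\begin{proof}
We have $F_1(y)=2y$ and $F_0(y)=y-\ln(2-e^{-y})$. Hence $F_j(\lambda_0)\le\lambda_0d_j$, which gives $\Lambda\le\lambda_0d$. The word $1^{w-1}0^{m-w+1}$ is frozen, so $\lambda_0d/2-m<\Lambda$. This gives $\lambda_0d\le3\Lambda$.

The derivative $F_0'(y)=2(1-e^{-y})/(2-e^{-y})$ is increasing and lies between $2y/(1+2y)$ and $2y$. Therefore
\begin{equation}\label{eq:F0}
\frac{y^2}{1+2y}\le F_0(y)\le y^2 .
\end{equation}
Every $F_j$ is increasing and convex with $F_j(0)=0$. Hence $F_j(ay)\ge aF_j(y)$ for $a\ge1$.

Let $j\in\cA(V,\Lambda)$ satisfy $\ln M_j>cd_j/3$. We first show that $j=j'0j''$ for some prefix $j'$ with $y:=F_{j'}(\lambda_0)<\varepsilon$. If not, every digit $0$ decreases the current value by at least $\varepsilon-F_0(\varepsilon)\ge\varepsilon\ln2$. Then $F_j(\lambda_0)\le\lambda_0d_j-\varepsilon\ln M_j<0$, which is impossible.

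Put $a=\lambda/\lambda_0\ge1/\varepsilon$. By \eqref{eq:F0},
$$
F_{j'0}(\lambda)\ge F_0(ay)\ge\frac{a^2}{1+2a\varepsilon}F_0(y)\ge\frac a{3\varepsilon}F_{j'0}(\lambda_0).
$$
Applying $F_{j''}$ gives $F_j(\lambda)\ge a\Lambda/(3\varepsilon)\ge\lambda d/(9\varepsilon)=Cd$. By \eqref{eq:Z}, the second alternative in \eqref{eq:tame} holds.
\end{proof}

Part (a) follows from Lemmas~\ref{lm:main} and~\ref{lm:tame}.

For part (c), choose integers $w=\frac m2+\frac{\sqrt m}2Q^{-1}(R/I(V))+O(1)$. Let $i=1^w0^{m-w}$ and $\Lambda'_m=F_i(\lambda_0)=\lambda_02^w-O(m)$. By \eqref{eq:rate}, the rate tends to $R$. On $(0,1)$ we have $f_1<f_0$ and $f_{10}<f_{01}$, so every other word of weight at most $w$ is frozen. Thus $\Am=\{i\}$. Lemma~\ref{lm:main} and \eqref{eq:last} give $\Gamma\sim3^{m-w}/(Rn)$, as required.

For part (b), we must show that the first error often occurs at a word covered by Lemma~\ref{lm:N}. Let $\tau$ be a word with $v$ ones and $\rho$ zeros, and let $P_l$ be the number of its zeros that are preceded by at most $l$ ones. We call $\tau$ \emph{balanced} if
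$$
P_l\ge\rho l/v-m^{0.9}\qquad\text{for all }0\le l\le v.
$$
The following lemma is proved in the Appendix.

\begin{lemma}\label{lm:count}
Let $v=\beta m+o(m)$. There is a set of \emph{typical} residues modulo $2^v$, of density at least $1-e^{-m^{1/4}}$, with the following property. Let $X^*$ be an integer with a typical residue, let $\rho\le m-v$, and let $\cT$ be the set of words $\tau$ with $v$ ones, $\rho$ zeros and $X(\tau)\le X^*$. If $\cT$ is nonempty, then its balanced words carry a fraction at least $2^{-o(m)}$ of $\sum_{\tau\in\cT}M_\tau$, uniformly in $X^*$ and $\rho$.
\end{lemma}

Let $\cA=\cA(V,\theta\Lambda_m)$ and $v=w-T$. Split each $i\in\Am$ as $i=\sigma\tau$, where $\sigma$ ends with the $T$th one of $i$. Since $X(i)=2^vX(\sigma)+X(\tau)$, tameness gives $\ln M_\sigma\le cd_\sigma/3$. Also,
$$
F_\sigma(\lambda_0)\ge2^{-v}\theta\Lambda_m\ge\lambda_0m^2/3 .
$$
Define
$$
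\xi=\frac{2^vF_\sigma(\lambda_0)-\theta\Lambda_m}{\ln2}.
$$
Suppose that $\xi$ is at distance more than $2^{-m}$ from the integers. Apply \eqref{eq:Z} with $\eta=e^{-F_\sigma(\lambda_0)}$. For every word $\tau'$ with the same length and weight as $\tau$, we obtain
\begin{equation}\label{eq:iff}
\sigma\tau'\in\cA\quad\Longleftrightarrow\quad X(\tau')\le\lfloor\xi\rfloor .
\end{equation}

Now let $\theta$ be uniform on $[1,2]$. For each $m$, Lemma~\ref{lm:tame} leaves at most three possible values of $w$, and there are at most $m^T$ possible words $\sigma$. For a fixed pair $(w,\sigma)$, the number $\xi$ is uniform on an interval of length $\Lambda_m/\ln2\ge2^v$. Its law modulo $2^v$ is therefore at most twice the uniform law. The probability that, for some pair, $\xi$ is within $2^{-m}$ of an integer or $\lfloor\xi\rfloor$ is not typical is at most
$$
6m^T\big(2^{1-m}+e^{-m^{1/4}}\big).
$$
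This is summable in $m$. By the Borel--Cantelli lemma, for almost every $\theta$ neither event occurs for large $m$.

Fix such a $\theta$. For each prefix $\sigma$, combine \eqref{eq:iff} with Lemmas~\ref{lm:pi} and~\ref{lm:count}, and then sum over $\sigma$. We find that the words $i=\sigma\tau$ with $\tau$ balanced carry a fraction $n^{-o(1)}$ of $\sum_{i\in\Am}p_i$.

Consider a prefix of such a word that has length $t$ and contains $l>T$ ones. It contains all $m-w-\rho$ zeros of $\sigma$ and at least $P_{l-T-1}$ zeros of $\tau$. This makes at least $(m-w)l/w-O(m^{0.9})$ zeros in total, so $l\le\beta t+o(m)$. The same bound is trivial when $l\le T$. Lemmas~\ref{lm:main} and~\ref{lm:N} now give $\Gamma\ge n^{\gamma(\beta)-o(1)}$, and \eqref{eq:upper} completes the proof. \hfill$\square$

\section{The connection to \cite{Arikan11} and \cite{LYH22}}\label{sect:4}

In the regimes treated here, the phenomenon of \cite{Arikan11} has the following explanation. After a first error at $i$, the decisions at the indices in $\cK_i$ behave like fair coins, and every other decision is the one that completes a word of $\cO_i$. The wrong message bits, of which there are $N_i$ on average, therefore cancel under re-encoding and leave only $d$ wrong codeword bits. Systematic encoding helps when the average of $N_i/k$ exceeds $d/n$. For $w\approx m/2$, a word whose ones are evenly spread has $N_i=n^{1-o(1)}$. The word $1^w0^{m-w}$ has only $N_i\approx n^{0.29}$, which is less than $d\approx n^{1/2}$.

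The same description applies to individual bits. It was noticed in \cite{LYH22} that the BER of the last message bit is well below that of its predecessors. By Lemma~\ref{lm:words}(d), given $\hat x\in\cO_i$, the last bit is wrong with probability $d/n$. The bit before it is wrong with probability at least $2(d/n)(1-d/n)$.

Our results have two main limitations. First, they are asymptotic, and they do not evaluate the gain of a short code in the waterfall region. Second, for a fixed channel $W$ and $n\to\infty$, they do not cover the unmodified code $\cA(W,\Lambda)$ designed for $W$ itself. For that code the first error may occur at a row that does not have minimum weight, and then the proof of Lemma~\ref{lm:main} does not apply. Whether the gain of that code is unbounded remains open.

\appendix

\begin{proof}[Proof of Lemma~\ref{lm:count}]
Let $q_l$ be the number of zeros of $\tau$ that are preceded by exactly $l$ ones. Then
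$$
X(\tau)=\sum_{l=0}^vq_l2^{v-l},\qquad P_l=q_0+\dots+q_l .
$$
Thus $\tau$ is a representation of $X(\tau)$ as a sum of $\rho$ parts from $\{1,2,4,\dots,2^v\}$. The shortest representation of an integer $X\ge0$ is $X=\sum_{l=0}^va_l2^{v-l}$, where $a_0\ge0$ and $a_1,\dots,a_v\in\{0,1\}$. It has $s(X)=\sum_la_l$ parts.

Let $b=\lfloor\frac1{10}\log_2m\rfloor$. Split the positions $1,\dots,v$ into a \emph{head} of length $v_0\in[\sqrt m,\sqrt m+b)$, followed by $J$ \emph{blocks} of length $b$. The \emph{pattern} of a block is its string of digits $a_l$. Call $X$ \emph{regular} if the following two conditions hold.
\begin{enumerate}
\item[(R1)] We have $a_l=1$ for some $1\le l\le v_0/2$.
\item[(R2)] For every $t\le J$, each of the $2^b$ patterns occurs $t2^{-b}\pm m^{2/3}$ times among the first $t$ blocks.
\end{enumerate}
These conditions depend only on $X$ modulo $2^v$. We call $X^*$ typical if the residues of $X^*,X^*-1,\dots,X^*-2m$ are all regular. Hoeffding's inequality \cite{Hoeffding63} and a union bound give the claimed density. For regular $X$, condition (R2) gives $a_1+\dots+a_l=l/2+O(m^{0.8})$, and hence
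\begin{equation}\label{eq:digits}
a_0+\dots+a_l\ge s(X)\,l/v-O(m^{0.8}).
\end{equation}

Let $X^{\circ}=\max_{\tau\in\cT}X(\tau)$. Since $|\cT|\le2^m$, the words with $X(\tau)<X^\circ-2m$ carry a fraction at most $2^{-m}$ of the sum. We discard them and consider two cases.

\textbf{Case 1)} Suppose that $\rho<s(X^*)$. Let $\tau^\circ$ consist of the $\rho$ largest parts in the shortest representation of $X^*$. Every integer in $(X(\tau^\circ),X^*]$ needs more than $\rho$ parts, so $X^\circ=X(\tau^\circ)$. By \eqref{eq:digits} for $X^*$, the counts $P_l^\circ$ of $\tau^\circ$ satisfy
$$
P_l^\circ=\min(\rho,\ a_0+\dots+a_l)\ge\rho l/v-O(m^{0.8}).
$$
For a remaining word $\tau$, put $A_l=\sum_{t\le l}q_t2^{l-t}$ and $A_l^\circ=\lfloor X^\circ/2^{v-l}\rfloor$. Since $X(\tau)/2^{v-l}-m\le A_l\le X(\tau)/2^{v-l}$, we have $0\le A_l^\circ-A_l\le3m$. The shortest representation of $A_l^\circ$ with parts at most $2^l$ has $P_l^\circ$ parts. If $2^l\ge3m$, we obtain another one by adding the binary expansion of $A_l^\circ-A_l$ to the $P_l$ parts of $A_l$. Hence $P_l\ge P_l^\circ-O(\log m)$. If $2^l<3m$, then $\rho l/v=O(\log m)$. So every remaining word is balanced.

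\textbf{Case 2)} Suppose that $\rho\ge s(X^*)$. By (R1), $X^*>3m$. Splitting parts in two, one at a time, gives a representation of $X^*$ with $\rho$ parts. Therefore $X^\circ=X^*$, and every remaining value of $X(\tau)$ is regular. It suffices to prove that, for each regular $X$ that occurs, a fraction $2^{-o(m)}$ of its representations with $\rho$ parts are balanced.

Describe a representation by its carries $\kappa_l=\sum_{t\le l}(a_t-q_t)2^{l-t}$, with $\kappa_{-1}=0$. Then $q_l=a_l+2\kappa_{l-1}-\kappa_l$. The representations of $X$ correspond bijectively to the \emph{admissible} integer sequences, namely those with
$$
0\le\kappa_l\le2\kappa_{l-1}+a_l\quad(0\le l\le v),\qquad\kappa_v=0 .
$$
Moreover,
\begin{equation}\label{eq:P}
P_l=\sum_{t\le l}a_t+\sum_{t\le l}\kappa_t-2\kappa_l .
\end{equation}
The representations with $\rho$ parts thus correspond to the set $\cS$ of admissible sequences with sum $r=\rho-s(X)\le m$. We construct many balanced members of $\cS$ in three steps.

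\emph{Separating the blocks.} Set $\bar\kappa_l=0$ for $l\le v_0$ and at the last position of each block, and set $\bar\kappa_l=2\bar\kappa_{l-1}+a_l$ elsewhere. This sequence is admissible, and its sum over any block is less than $2^b$. Let $\cS'$ be the set of admissible sequences $\kappa'\le\bar\kappa$ with sum at most $r$. The coordinatewise minimum of two admissible sequences is admissible, so $\kappa\mapsto\kappa'=\min(\kappa,\bar\kappa)$ maps $\cS$ into $\cS'$.

If $\kappa_l\ne\kappa_l'$, then $\kappa_l>b$ or $\bar\kappa_l<b$. The first condition holds at no more than $m/b$ positions. At the $t$th position of a block, where $t<b$, the second holds for a fraction at most $\min(1,b2^{-t})$ of the patterns. By (R2), it holds at
$$
O\big(\sqrt m+J\log b+b2^bm^{2/3}\big)=o(m)
$$
positions in total. So $\kappa-\kappa'$ is a nonnegative integer vector with sum at most $m$ and with $o(m)$ nonzero entries. There are $2^{o(m)}$ such vectors, and therefore $|\cS'|\ge2^{-o(m)}|\cS|$.

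\emph{Shuffling the blocks.} Permuting the contents of blocks that have the same pattern preserves $\cS'$. Take $\kappa'\in\cS'$ with sum $r'$, and apply a uniformly random permutation of this kind. By (R2), the expected sum over the first $t$ blocks is $r't/J+O(b2^bm^{2/3})$. By Hoeffding's inequality for sampling without replacement \cite{Hoeffding63}, the contribution of one pattern deviates from its mean by more than $2^bm^{2/3}$ with probability at most $2e^{-2m^{1/3}}$. Take a union bound over the patterns and over $t$. We conclude that at least half of each orbit, and hence at least half of $\cS'$, satisfies
\begin{equation}\label{eq:even}
\sum_{l\le v_0+tb}\kappa_l'\ge r't/J-O(m^{0.87})\qquad\text{for all }t\le J.
\end{equation}

\emph{Restoring the sum.} Consider the sequence given by $\kappa_l=2\kappa_{l-1}+a_l$ for $1\le l<v_0$ and by zero elsewhere. It is admissible, and by (R1) its sum exceeds $m$. Decreasing the last nonzero entry by one preserves admissibility. So every integer from $0$ to $m$ is the sum of an admissible sequence supported on $l<v_0$.

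To each $\kappa'$ satisfying \eqref{eq:even}, add such a sequence with sum $r-r'$. This gives at least $|\cS'|/2$ distinct members of $\cS$. Their carries vanish at each position $l=v_0+tb$. At these positions, \eqref{eq:digits}, \eqref{eq:P} and \eqref{eq:even} give
$$
P_l\ge s(X)\frac lv+(r-r')+r'\frac tJ-O(m^{0.87})\ge\rho\frac lv-O(m^{0.87}).
$$
The counts $P_l$ are nondecreasing, and the head and the blocks have length $O(\sqrt m)$. So the same bound holds for all $l$, and these representations are balanced.
\end{proof}

\end{document}
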